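\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\PFL}{\mathrm{PFL}}
\newcommand{\Rd}{R^\star_{\mathrm{det}}}
\newcommand{\Rr}{R^\star}
\newcommand{\last}{\operatorname{last}}

\title{A Gap Theorem for Partial Feedback Online Learning}
\author{Claude}
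\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-feedback online learning, the learner must output one of several acceptable labels. It is then shown one acceptable label, but is never told whether it was right. Shao, Fang, Lin and Tao proved that the deterministic minimax regret in the set-realizable regime equals a tree quantity $\PFL_T$ that depends on the horizon $T$. We prove that the growth of this quantity has a gap. If the admissible label sets have Helly number at most $h$, then learnability is equivalent to the finiteness of one horizon-free parameter $d$, the \emph{cover Littlestone dimension}. The regret is at least $T/h$ when $d=\infty$, and at most $8h^4T^{1-2^{-d}}$ otherwise. The exponential dependence on $d$ is necessary. With $\kappa$ labels, or more generally colorful Helly number at most $\kappa$, every learnable class has regret $\tilde O(T^{1-1/\kappa})$. At colorful Helly number $\kappa$ the possible growth exponents are exactly $[0,1-1/\kappa]\cup\{1\}$, and the power of the logarithm must depend on the class. These results extend to randomized learners. With infinite Helly number there is no gap.
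\end{abstract}

\section{Introduction}

A logged answer is often one of many that would have been accepted: a specification has many correct programs, and a sentence has many correct translations. A system that learns from such a log sees a good answer after each attempt, but cannot tell whether its own attempt was good. \citet{shao} formalized this as \emph{partial-feedback online learning}. We strengthen their characterization of its minimax regret.

\medskip\noindent\textbf{Protocol and realizability.}
In round $t$ the learner receives an instance $x_t$, predicts $\hat y_t$, and sees a witness $y_t$ from a hidden set $S_t$. It pays $1$ if $\hat y_t\notin S_t$. The sets belong to a known family $\cS(\Y)$. We work in the \emph{set-realizable} regime, where $S_t=\{f(x_t):f\in F\}$ for one unknown subset $F$ of the hypothesis class $\cH$. Regret then equals the number of mistakes.

\medskip\noindent\textbf{Beyond the value of the game.}
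The main theorem of \citet{shao} identifies the deterministic minimax regret with $\PFL_T$, the number of mistakes that a tree of depth $T$ can force. So $\cH$ is deterministically learnable exactly when $\PFL_T=o(T)$. This criterion involves infinitely many horizons, and it does not say which rates can occur. In classical online classification, by contrast, a single integer decides learnability and supplies the rate \citep{littlestone}. The horizon-free dimension of \citet{pour} decides whether the regret under our feedback is \emph{bounded}. Bounded and sublinear regret differ, however, already for two labels (Proposition~\ref{prop:first}).

\medskip\noindent\textbf{Covered trees.}
A Littlestone tree asks that along each path one consistent target reject every prediction. We allow $k$ targets to share this task. All of them must be consistent with the path, and each prediction must be rejected by at least one of them. The largest depth of such a tree is the cover Littlestone dimension $\CL_k$. A tree of this kind forces a mistake rate of $1/k$. We show that when $k$ is the Helly number, these trees are the only obstruction to learning.

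\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \emph{(One dimension, and a gap)} For Helly number at most $h$ and $d=\CL_h(\cH)$,
\[
\min\{T,d\}/h\ \le\ \PFL_T\ \le\ 8h^4\,T^{1-2^{-d}}
\]
(Theorem~\ref{thm:main}). In particular, beating the mistake rate $1/h$ at a single horizon implies polynomially sublinear regret.
\item \emph{(An exponent independent of the class)} With $\kappa$ labels, or colorful Helly number at most $\kappa$, the regret is either at least $T/\kappa$ or $\tilde O(T^{1-1/\kappa})$ (Theorem~\ref{thm:color}).
\item \emph{(Tightness)} The threshold $1/h$, the form $1-2^{-\Theta(d)}$ of the first exponent, and the exponent $1-1/\kappa$ in terms of the colorful Helly number are best possible. Every smaller exponent occurs, and so do arbitrarily high powers of $\log T$ (Theorem~\ref{thm:tight}). Without a Helly bound there is no gap (Theorem~\ref{thm:all}).
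\end{itemize}

\noindent\textbf{Technical challenge.}
Whether round $t$ was a mistake can depend on the entire future of the game. Hence we cannot find a covered tree by deleting the rounds without mistakes from a tree that forces many mistakes. We instead put a probability measure on the paths under which, at each node, every label is rejected nearly as often as the label actually played. The Helly property turns the mistakes into many tuples of targets with no common label. We then bound the mass of these tuples in terms of $\CL_h$, once by a second-moment argument and once by a martingale maximal inequality.

\section{Related Works}

\citet{raman} characterized online learning when the whole set $S_t$ is revealed, and used the Helly number to compare deterministic and randomized learners. For a single revealed label, \citet{joshi} gave a learner with at most $\log_2 N$ mistakes against $N$ possible targets. \citet{shao} obtained the horizon-dependent characterization above, with upper and lower bounds for randomized learners. \citet{pour} characterized the optimal total number of mistakes under three kinds of feedback and studied agnostic regret.\footnote{Their characterization is stated as $\min\{\mathrm{dimension},T\}$ for every $T$. For unobserved mistakes this should be read with finite dimension and large $T$: the class behind Theorem~\ref{thm:tight}(a) belongs to their model and has value $\lceil T/h\rceil$. We do not use their formula.} Their dimension for the model in which mistakes \emph{are} observed is our $\CL_1$. \citet{hanneke} study the batch problem. In the neighboring problem of language generation, \citet{li} gave a horizon-dependent characterization and showed that essentially every rate occurs. Theorem~\ref{thm:all} is the analogue of their result in our protocol, whereas our main theorems show that a Helly bound rules this behavior out. Deducing the absence of a dimension from arbitrarily slow rates follows \citet{lechner}. Covered trees have an infinitary relative in the $n$-adic trees of \citet{aviles}, which witness that $n$ ideals cannot be separated. Lemma~\ref{lem:pack} is a weighted form of a matching argument of \citet{kim}. Our examples use random hypergraphs in the manner of \citet{blei} and the level-by-level analysis of greedy load balancing \citep{azar}. The example with logarithmic factors was suggested by the $\sqrt{T\log T}$ lower bound for apple tasting of \citet{chase}.

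\section{Formal Definition}

A \emph{problem} consists of an instance space $\X$, a measurable label space $\Y$, a family $\cS(\Y)$ of nonempty measurable subsets of $\Y$, and a class $\cH\subseteq\Y^\X$. We write $[n]=\{1,\dots,n\}$.

\medskip\noindent\textbf{Protocol.}
For $F\subseteq\cH$ put $F(x)=\{f(x):f\in F\}$. We say that $F$ is \emph{consistent} with $(x,y)$ if $y\in F(x)\in\cS(\Y)$, and that $F$ \emph{rejects} $\hat y$ at $x$ if $\hat y\notin F(x)$. We assume that some $F$ is consistent with some pair. A learner, which may know $T$, maps the earlier pairs $(x_s,y_s)$ and the current instance $x_t$ to a distribution $\hat\pi_t$ on $\Y$. It is deterministic if it always outputs a point mass.

\begin{definition}[Regret and Learnability]
The regret of a learner is the supremum of $\sum_{t\le T}\hat\pi_t(\Y\setminus F(x_t))$ over all sequences $(x_t,y_t)_{t\le T}$ and all $F$ consistent with every pair of the sequence. Its infimum over all learners is $\Rr(T)$, and its infimum over deterministic learners is $\Rd(T)$. The class is \emph{learnable} if $\Rr(T)=o(T)$, and \emph{deterministically learnable} if $\Rd(T)=o(T)$.
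\end{definition}

These are the set-realizable regrets of \citet{shao}. Both are nondecreasing in $T$, because a sequence can be prolonged by repeating a pair.

\begin{definition}[Helly Numbers]
Let $h,\kappa\ge2$ be integers. The family $\cS(\Y)$ has \emph{Helly number at most $h$} if every subfamily with empty intersection, finite or not, contains at most $h$ sets whose intersection is empty. It has \emph{colorful Helly number at most $\kappa$} if, given $\kappa$ subfamilies that each have empty intersection, one can select a set from each so that the selected sets have empty intersection.
\end{definition}

\begin{remark*}
Taking the subfamilies equal shows that the Helly number is at most the colorful one. The colorful Helly number is at most $|\Y|$: select from the $i$-th subfamily a set that misses the $i$-th label. It is at most $s+1$ if all sets have at most $s$ elements: select any set from the first subfamily, and use the others to exclude its elements. For compact convex subsets of $\mathbb R^n$ it is at most $n+1$, by Lov\'asz's colorful Helly theorem \citep{barany}.
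\end{remark*}

\section{Deterministic Learners}

\subsection{A First Example}

Regret can be unbounded and sublinear even with two labels and no restriction on the label sets.

\begin{proposition}[A Square-Root Rate]\label{prop:first}
Let $\X=\N^2$ and $\Y=\{0,1\}$, and let $\cS(\Y)$ contain all nonempty sets. Let $\cH$ consist of the indicators of points, the indicators of rows, and the constant $1$. Then $\lfloor\sqrt T\rfloor\le\Rd(T)\le2\sqrt T+2$.
\end{proposition}

\begin{proof}
Let $b=\lfloor\sqrt T\rfloor$. The adversary shows fresh points of a row, always reveals $1-\hat y_t$, and moves to a fresh row after each prediction $1$. Within $b^2$ rounds, the learner predicts $0$ at $b$ points of the current row or predicts $1$ at $b$ points in total, and we stop there. In the first case let $F$ consist of the indicator of that row and the constant $1$. In the second let $F$ consist of the indicators of the points with witness $1$ and of one unused point. Either choice is consistent and gives $b$ mistakes.

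Now let $b=\lceil\sqrt T\rceil$. On a repeated instance the learner outputs an earlier witness for it. On a new instance it predicts $1$ if all witnesses so far are $1$, or if the row contains at least $b$ earlier instances and all witnesses in the row are $1$. Otherwise it predicts $0$. A wrong $1$ is followed by the witness $0$, so there are at most $1+T/b$ of them. A wrong $0$ requires $F(x_t)=\{1\}$ and an earlier witness $0$, so $F$ contains an indicator. If $F$ contains a point indicator or two row indicators, then $F(x)=\{1\}$ for at most one $x$. Otherwise $F(x)=\{1\}$ exactly on one row, where the learner predicts $0$ at most $b$ times. The total is at most $1+T/b+b$.
\end{proof}

\subsection{Cover Littlestone Dimension}

\subsubsection{Review of the Partial-Feedback Littlestone Dimension}

A \emph{tree of depth $n$} has the words over $\Y$ of length at most $n$ as its nodes. Each internal node $v$ carries an instance $x_v$, and each edge carries a witness. A leaf $\ell=(\hat y_1,\dots,\hat y_n)$ thus determines pairs $(x_t,y_t)_{t\le n}$, where $x_t$ depends on the first $t-1$ letters and $y_t$ on the first $t$. We call $F$ consistent with $\ell$ if it is consistent with all these pairs.

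The tree is \emph{$q$-shattered} if every leaf $\ell$ has a consistent $F_\ell\subseteq\cH$ that rejects $\hat y_t$ at $x_t$ for at least $q$ values of $t$. The largest such $q$ over trees of depth $T$ is $\PFL_T$.

\begin{theorem}[{\citealp[Theorem~6]{shao}}]\label{thm:shao}
For every problem and every $T\ge1$, $\Rd(T)=\PFL_T$.
\end{theorem}

\subsubsection{The Dimension and the Gap Theorem}

\begin{definition}[Cover Littlestone Dimension]
A tree of depth $n$ is \emph{$k$-covered} if for every leaf there are $F_1,\dots,F_k\subseteq\cH$, each consistent with that leaf, such that
\[
\hat y_t\notin F_1(x_t)\cap\dots\cap F_k(x_t)\qquad\text{for all }t\in[n].
\]
The dimension $\CL_k(\cH)\in\{0,1,\dots,\infty\}$ is the supremum of the depths of $k$-covered trees.
\end{definition}

\begin{theorem}[Learnability Determined by $\CL_h$]\label{thm:main}
Let $\cS(\Y)$ have Helly number at most $h$, and let $d=\CL_h(\cH)$. For every $T\ge1$,
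\[
\frac{\min\{T,d\}}h\ \le\ \Rd(T)\ \le\ 8h^4\,T^{1-2^{-d}}.
\]
\end{theorem}

\begin{corollary}[One Horizon Suffices]\label{cor:one}
If the Helly number is at most $h$, the following are equivalent: (i) $\cH$ is deterministically learnable; (ii) $\PFL_n<n/h$ for some $n$; (iii) $\CL_h(\cH)<\infty$; (iv) $\Rd(T)=O(T^{1-\varepsilon})$ for some $\varepsilon>0$.
\end{corollary}

Indeed, (ii) gives $\CL_h(\cH)<n$ by the lower bound, and (iii) gives (iv) by the upper bound. The implications from (iv) to (i) and from (i) to (ii) are immediate.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
The lower bound is the pigeonhole principle. For the upper bound, a $q$-shattered tree yields mass $q/(2h^2)$ of $h$-tuples of targets that follow a common path and then have no common label. Finite dimension gives a voting rule whose votes no consistent tuple can reject $d+1$ times in succession. If the tuples have density $z$ per round, then about $z^2$ of this density comes from tuples that rejected the vote in one fixed earlier round. The squaring cannot be repeated $d+1$ times, so $z^{2^d}$ is at most about $1/T$. The full proof is in Appendix~\ref{app:main}.
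\end{proof}

\subsection{Finite Label Spaces and the Colorful Helly Number}

Under the colorful Helly property, and so for every finite label space, the dimension affects only a logarithmic factor.

\begin{theorem}[A Class-Independent Exponent]\label{thm:color}
Let $\cS(\Y)$ have colorful Helly number at most $\kappa$, and let $d=\CL_\kappa(\cH)$. If $d=\infty$, then $\Rd(T)\ge T/\kappa$ for all $T$. If $d<\infty$, then for an absolute constant $C$ and all $T$,
\[
\Rd(T)\ \le\ 4\kappa^2\bigl(C\kappa(d+1)\ln^2(\kappa T)\bigr)^{(d+1)/\kappa}\;T^{1-1/\kappa}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The members of a tuple can now be drawn independently given the path so far. A mistake probability $\varepsilon$ makes them have no common label with probability at least about $\varepsilon^\kappa$. Every such round can be located by at most $d+1$ messages, in each of which one member names the next round where it rejects the vote. A maximal inequality shows that each message costs only a polylogarithmic factor. So these probabilities have a polylogarithmic sum, and Jensen's inequality concludes. The full proof is in Appendix~\ref{app:color}.
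\end{proof}

\subsection{Tightness}

\begin{theorem}[Tightness of the Bounds]\label{thm:tight}
For each $h\ge2$, the following occur in problems with $2h+2$ labels whose Helly and colorful Helly numbers both equal $h$.
\begin{enumerate}
\item[(a)] $\Rd(T)=\lceil T/h\rceil$ for all $T$, although $\CL_{h-1}(\cH)\le h-1$.
\item[(b)] $\Rd(T)=\Theta(T^\alpha)$, for any prescribed $\alpha\in[0,1-1/h]$.
\item[(c)] $\CL_h(\cH)<\infty$ and $\Rd(T)=\Omega(T^{1-1/h}\log^kT)$, for any prescribed integer $k\ge1$.
\end{enumerate}
The following occurs with countably many labels and Helly number $2$.
\begin{enumerate}
\item[(d)] $\CL_2(\cH)=O(\log r)$ and $\Rd(T)=\Omega(T^{1-1/r})$, for any prescribed integer $r\ge2$. The constant in $O(\log r)$ is absolute.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. By (a), neither the threshold $1/h$ nor the index of $\CL_h$ can be improved. By (b) and Theorem~\ref{thm:color}, the possible growth exponents at colorful Helly number $\kappa$ are exactly $[0,1-1/\kappa]\cup\{1\}$. By (c), the power of the logarithm must grow with the dimension. By (d) and Theorem~\ref{thm:main}, the worst exponent at Helly number $2$ and dimension at most $d$ is $1-2^{-\Theta(d)}$. In particular, Theorem~\ref{thm:color} fails for the ordinary Helly number.

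\section{Randomized Learners}

The next reduction is in substance due to \citet{raman} and \citet[Theorem~16]{shao}. We include a direct proof.

\begin{corollary}[Randomized Learnability]\label{cor:rand}
If the Helly number is at most $h$, then $\Rd(T)/h\le\Rr(T)\le\Rd(T)$. Hence $\cH$ is learnable if and only if $\CL_h(\cH)<\infty$. All upper bounds above hold for $\Rr$, and all lower bounds hold after division by $h$.
\end{corollary}

\begin{proof}
Simulate a randomized learner and predict a centerpoint of $\hat\pi_t$ (Lemma~\ref{lem:center}). Whenever this prediction is rejected, the simulated learner loses at least $1/h$.
\end{proof}

\section{Infinite Helly Number}

Some assumption on $\cS(\Y)$ is needed, both for the gap and for the existence of a dimension that controls the rate.

\begin{theorem}[No Gap in General]\label{thm:all}
Let $f$ be nondecreasing on the positive integers, with $f(1)=1$ and $f(T)/T$ nonincreasing. There is a problem with countably many labels such that
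\[
f(T)/6\le\Rr(T)\le\Rd(T)\le\lceil f(T)\rceil\qquad\text{for all }T.
\]
Consequently, there are no functions $g_1,g_2,\dots$, each $o(T)$, such that every deterministically learnable problem has $\Rr(T)=O(g_D(T))$ for some $D$.
\end{theorem}

The proof is in Appendix~\ref{app:all}.

\section{Conclusion}

Under a finite Helly number, set-realizable partial-feedback learnability is decided by one horizon-free dimension, and regret is either linear or polynomially sublinear. The colorful Helly number gives the sharp class-independent exponent. Our upper bounds analyze the adversary's tree and give no efficient algorithm. We have not found the best power of the logarithm in Theorem~\ref{thm:color}. As a function of the number $K$ of labels alone, the worst learnable exponent is $1/2$ for $K=2$ and $1-\Theta(1/K)$ in general. Its exact value for $K\ge3$ remains open.

\appendix

\section{Proof of the Gap Theorem}\label{app:main}

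A \emph{voting rule} $u$ maps a finite sequence of pairs and an instance to a label. Its $t$-th vote on a sequence of pairs is $u((x_s,y_s)_{s<t};x_t)$.

\begin{lemma}\label{lem:vote}
We have $\CL_k(\cH)\le d$ if and only if some voting rule has the following property. Whenever $F_1,\dots,F_k$ are all consistent with a sequence of $d+1$ pairs, at least one of the $d+1$ votes is rejected by none of them.
\end{lemma}

\begin{proof}
Play the protocol for $d+1$ rounds with deterministic predictions. Let the adversary win if there are $k$ consistent subsets such that every prediction is rejected by one of them. Its winning strategies are the $k$-covered trees of depth $d+1$. The learner's winning strategies are the rules in the statement. By backward induction, exactly one player has a winning strategy. Finally, a truncation of a covered tree is covered.
\end{proof}

\begin{lemma}\label{lem:center}
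Let the Helly number be at most $h$, and let $\pi$ be a finitely additive probability on an algebra containing $\cS(\Y)$. There is a label $y$, called a \emph{centerpoint}, such that $\pi(\Y\setminus S)\ge1/h$ whenever $y\notin S\in\cS(\Y)$.
\end{lemma}

\begin{proof}
By the union bound, any $h$ sets $S\in\cS(\Y)$ with $\pi(\Y\setminus S)<1/h$ intersect. By the Helly property, all such sets have a common point.
\end{proof}

Fix a $q$-shattered tree of depth $T$ and its subsets $F_\ell$.

\begin{lemma}\label{lem:balance}
Let the Helly number be at most $h$. There is a finitely supported probability $P$ on the leaves with the following property. For a node $v$ at depth $t-1<T$ with $P(v)>0$, let $P_v$ be $P$ conditioned on passing through $v$, and put $\varepsilon_v=P_v(\hat y_t\notin F_\ell(x_v))$. Then
\begin{equation}\label{eq:balance}
P_v\bigl(y'\notin F_\ell(x_v)\bigr)\ \ge\ \frac{\varepsilon_v}{2h}\qquad\text{for every }y'\in\Y.
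\end{equation}
\end{lemma}

\begin{proof}
We construct $P_v$ for every node, from the leaves upward, as a finite mixture of the measures $P_{vy}$ of its children. At a leaf it is the point mass. The measure at the root is then the required $P$.

Put $a_y=P_{vy}(y\notin F_\ell(x_v))$. If some $a_y=0$, take $P_v=P_{vy}$, so that $\varepsilon_v=0$. Otherwise let $Q_y$ be $P_{vy}$ conditioned on $y\notin F_\ell(x_v)$, and put $M(y,y')=Q_y(y'\notin F_\ell(x_v))$.

The finitely additive probabilities on all subsets of $\Y$ form a closed, hence compact, subset of $[0,1]^{2^\Y}$. On it, the finite sum
\[
\phi_y(\pi)=\sum_\ell Q_y(\ell)\,\pi(\Y\setminus F_\ell(x_v))
\]
is continuous. Every set $F_\ell(x_v)$ in this sum lies in $\cS(\Y)$ and misses $y$. Thus $\phi_y(\pi)\ge1/h$ when $y$ is a centerpoint of $\pi$. The open sets $\{\phi_y>1/(2h)\}$ therefore cover the space, and those indexed by some finite $\Y'\subseteq\Y$ already do.

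The matrix $(M(y,y'))_{y\in\Y',\,y'\in\Y}$ has finitely many distinct columns, since it involves finitely many sets. Every mixture of its columns has an entry above $1/(2h)$. The minimax theorem gives a probability vector $w$ on $\Y'$ with $\sum_yw_yM(y,y')\ge1/(2h)$ for all $y'$. Put
\[
Z=\sum_y\frac{w_y}{a_y},\qquad P_v=\frac1Z\sum_y\frac{w_y}{a_y}P_{vy}.
\]
Then $\varepsilon_v=1/Z$. Since $P_{vy}\ge a_yQ_y$, the left side of \eqref{eq:balance} is at least $Z^{-1}\sum_yw_yM(y,y')\ge\varepsilon_v/(2h)$.
\end{proof}

Every leaf has at least $q$ rejections. Summing over the internal nodes of positive probability,
\begin{equation}\label{eq:q}
q\le\sum_vP(v)\,\varepsilon_v.
\end{equation}

\begin{lemma}\label{lem:pack}
Let $\nu$ be a probability on a finite set $\Omega$, and let $S_\omega\in\cS(\Y)$ for $\omega\in\Omega$. Suppose that $\nu(y\notin S_\omega)\ge\varepsilon$ for every label $y$. Call a tuple of elements of $\Omega$ \emph{conflicting} if its sets have empty intersection.
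\begin{enumerate}
\item[(a)] If the Helly number is at most $h$, there is a nonnegative measure $\lambda$ on conflicting $h$-tuples, of mass $|\lambda|\ge\varepsilon/h$, whose marginals satisfy $\lambda_1+\dots+\lambda_h\le\nu$.
\item[(b)] If the colorful Helly number is at most $h$, then $h$ independent samples from $\nu$ conflict with probability at least $(\varepsilon/h)^h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\lambda$ of largest mass subject to the marginal constraint. The support of $\nu-\sum_i\lambda_i$ contains no conflicting $h$-tuple, with repetitions allowed, since we could add mass to such a tuple. So some label $y$ belongs to all the sets in this support. Hence $\varepsilon\le\nu(y\notin S_\omega)\le h|\lambda|$.

(b) From any $h$ conflicting tuples we can select one entry each so that the selected entries conflict. Let $K\subseteq\Omega^h$ be the set of conflicting tuples. A union bound under $\lambda^{\otimes h}$ over the selected positions gives
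\[
|\lambda|^h\le\sum_{i_1,\dots,i_h\in[h]}(\lambda_{i_1}\otimes\dots\otimes\lambda_{i_h})(K)=\Bigl(\sum_i\lambda_i\Bigr)^{\otimes h}(K)\le\nu^{\otimes h}(K).\qedhere
\]
\end{proof}

\noindent\textbf{Votes along subsequences.}
Suppose that $\CL_k(\cH)=d<\infty$, and fix $u$ from Lemma~\ref{lem:vote}. From now on all leaves lie in the support of $P$. Let $\sigma=(t_1<\dots<t_j)$ be a sequence in $[T]$, and put $\last(\sigma)=t_j$ and $\last(\varnothing)=0$. We write $\sigma t$ for $\sigma$ followed by $t>\last(\sigma)$. For $1\le j\le d+1$ define
\[
B_\sigma=\bigl\{\ell:\ u\bigl((x_{t_i},y_{t_i})_{i<j};x_{t_j}\bigr)\notin F_\ell(x_{t_j})\bigr\},
\]
where the pairs are read along $\ell$. A $k$-tuple of leaves \emph{conflicts at $t$} if its members share their first $t-1$ letters and their sets $F_\ell(x_t)$ have empty intersection. Such a tuple has two properties.
\begin{enumerate}
\item[(P1)] If $|\sigma|\le d$ and $\last(\sigma)<t$, then some member lies in $B_{\sigma t}$. Indeed, the vote is the same for all members, and it cannot belong to all their sets.
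\item[(P2)] If $|\sigma|=d+1$ and $\last(\sigma)<t$, then $\sigma$ has a nonempty prefix $\sigma'$ such that no member lies in $B_{\sigma'}$. Indeed, the members share the pairs at the times in $\sigma$, and their subsets are consistent with these pairs. So Lemma~\ref{lem:vote} applies.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} An $h$-covered tree of depth $n=\min\{T,d\}$ is $\lceil n/h\rceil$-shattered. Apply Theorem~\ref{thm:shao} and monotonicity in $T$.

\smallskip\noindent\emph{Upper bound.} The bound is trivial for $d=\infty$. Let $d<\infty$, $q=\PFL_T$ and $k=h$. At each node $v$ with $P(v)>0$, Lemmas~\ref{lem:balance} and~\ref{lem:pack}(a) give a measure $\lambda^v$ of mass at least $\varepsilon_v/(2h^2)$. Put
\[
\Lambda_t=\sum_{|v|=t-1}P(v)\,\lambda^v.
\]
This measure lives on tuples $(\ell_1,\dots,\ell_h)$ that conflict at $t$, and each of its marginals is at most $P$.

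Let $W_\sigma$ be the set of tuples that have a member in $B_{\sigma'}$ for every nonempty prefix $\sigma'$ of $\sigma$. Define
\[
s(\sigma)=\sum_{t>\last(\sigma)}\Lambda_t(W_\sigma).
\]
Then $s(\varnothing)\ge q/(2h^2)$ by \eqref{eq:q}, and $s(\sigma)=0$ when $|\sigma|=d+1$ by (P2). We claim that
\begin{equation}\label{eq:square}
|\sigma|\le d\ \text{ and }\ s(\sigma)\ge2h\quad\Longrightarrow\quad s(\sigma r)\ge\frac{s(\sigma)^2}{4h^2T}\ \text{ for some }r>\last(\sigma).
\end{equation}

In the following sums all times exceed $\last(\sigma)$. By (P1), there is an index $i$ with $\sum_t\Lambda_t(W_\sigma\cap\{\ell_i\in B_{\sigma t}\})\ge s(\sigma)/h$. Put
\[
g_t(\ell)=\mathbf 1\{\ell\in B_{\sigma t}\}\,\frac{\Lambda_t(W_\sigma\cap\{\ell_i=\ell\})}{P(\ell)},\qquad G=\sum_tg_t.
\]
Then $0\le g_t\le\mathbf 1_{B_{\sigma t}}$ and $\E_PG\ge s(\sigma)/h\ge2$. For $r<t$,
\[
\Lambda_t(W_{\sigma r})\ \ge\ \Lambda_t(W_\sigma\cap\{\ell_i\in B_{\sigma r}\})\ \ge\ \E_P[g_rg_t].
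\]
Summing over $r<t$ and using $g_t^2\le g_t$, we obtain
\[
\sum_rs(\sigma r)\ \ge\ \frac{\E_P[G^2-G]}2\ \ge\ \frac{(\E_PG)^2-\E_PG}2\ \ge\ \frac{(\E_PG)^2}4\ \ge\ \frac{s(\sigma)^2}{4h^2}.
\]
There are at most $T$ values of $r$, which proves \eqref{eq:square}.

Suppose that $s(\varnothing)\ge4h^2T^{1-2^{-d}}$. By induction, \eqref{eq:square} gives for each $j\le d+1$ a sequence $\sigma$ of length $j$ with $s(\sigma)\ge4h^2T^{1-2^{j-d}}$. The induction can proceed because this quantity is at least $4h^2$ for $j\le d$. At $j=d+1$ it contradicts $s(\sigma)=0$. Hence $q\le2h^2s(\varnothing)<8h^4T^{1-2^{-d}}$.
\end{proof}

\section{Proof of the Class-Independent Exponent}\label{app:color}

The next lemma combines Doob's maximal inequality with an iteration of John--Nirenberg type.

\begin{lemma}\label{lem:max}
On a finite probability space with filtration $(\mathcal F_t)_{0\le t\le T}$, write $P_t=P(\cdot\mid\mathcal F_t)$. Let $A$ be an event, let $\tau$ take values in a set of size $n\ge2$, and let $0<\delta<1$. With probability at least $1-\delta$,
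\[
\sum_m\ \max_{t:\,P_t(A)\ge\delta}P_t(\tau=m\mid A)\ \le\ \lceil2\ln(1/\delta)\rceil\,(1+e\ln n),
\]
where an empty maximum is $0$.
\end{lemma}

\begin{proof}
We may assume $P(A)>0$. Under $P'=P(\cdot\mid A)$, each $p_t(m)=P_t(\tau=m\mid A)$ is a martingale in $[0,1]$. Put $Z_t=\sum_m\max_{s\le t}p_s(m)$, which is defined wherever $P_t(A)>0$. This process is nondecreasing, starts at $1$, and has increments at most $1$.

By Doob's inequality, a martingale in $[0,1]$ started at $p$ has expected maximum at most $p+\int_p^1(p/a)\,da=p+p\ln(1/p)$. Thus at any stopping time $\rho$, on the event $\rho\le T$,
\[
\E_{P'}[Z_T-Z_\rho\mid\mathcal F_\rho]\le\sum_mp_\rho(m)\ln\frac1{p_\rho(m)}\le\ln n.
\]
Let $b=1+e\ln n$. When $Z$ first exceeds $jb$, it is at most $jb+1$. By Markov's inequality, it goes on to exceed $(j+1)b$ with conditional probability at most $1/e$. Hence $P'(Z_T>jb)\le e^{-j}$ for all integers $j\ge0$.

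Take $j=\lceil2\ln(1/\delta)\rceil$, and let $\rho$ be the first time at which $P_t(A)\ge\delta$ and $Z_t>jb$. Then
\[
\delta\,P(\rho\le T)\le\E[P_\rho(A);\,\rho\le T]=P(A\cap\{\rho\le T\})\le P'(Z_T>jb)\le\delta^2.
\]
If there is no such time, the sum in the statement is at most the value of $Z$ at the last $t$ with $P_t(A)\ge\delta$, and this is at most $jb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
The case $d=\infty$ follows from Theorem~\ref{thm:main}. Let $d<\infty$, and use the notation of Appendix~\ref{app:main} with $h=k=\kappa$ and $q=\PFL_T$. Draw a leaf from $P$, and let $P_t$ be $P$ conditioned on its first $t$ letters. Let $\gamma_t$ be the $P_{t-1}^{\otimes\kappa}$-probability of a conflict at $t$. Lemmas~\ref{lem:balance} and~\ref{lem:pack}(b) give $\gamma_t\ge(\varepsilon_v/(2\kappa^2))^\kappa$, where $v$ is the current node. By \eqref{eq:q} and Jensen's inequality,
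\begin{equation}\label{eq:jensen}
q\le2\kappa^2\,\E\sum_t\gamma_t^{1/\kappa}\le2\kappa^2\,T^{1-1/\kappa}\Bigl(\E\sum_t\gamma_t\Bigr)^{1/\kappa}.
\end{equation}

\noindent\emph{Covering the conflicts by product sets.}
For $|\sigma|\le d$, let $\tau_\sigma(\ell)$ be the least $t>\last(\sigma)$ with $\ell\in B_{\sigma t}$, or $\infty$ if there is none. For $\sigma=(t_1,\dots,t_j)$ and $w=(i_1,\dots,i_j)\in[\kappa]^j$ with $j\le d+1$, put
\[
\Pi_{w,\sigma}=\bigl\{(\ell_1,\dots,\ell_\kappa):\ \tau_{(t_1,\dots,t_{a-1})}(\ell_{i_a})=t_a\text{ for all }a\le j\bigr\}.
\]
Each condition involves one coordinate, so this is a product $A^1_{w,\sigma}\times\dots\times A^\kappa_{w,\sigma}$. Passing from $(w,\sigma)$ to $(wi,\sigma r)$ intersects the $i$-th factor with $\{\tau_\sigma=r\}$.

Every tuple that conflicts at $t$ lies in some $\Pi_{w,\sigma}$ with $\last(\sigma)=t$. To see this, start from the empty pair. While $\last(\sigma)<t$ and $|\sigma|\le d$, property (P1) gives an $i$ with $\tau_\sigma(\ell_i)\le t$. Append $i$ to $w$ and $\tau_\sigma(\ell_i)$ to $\sigma$. By (P2), this process reaches $t$ within $d+1$ steps. Therefore
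\begin{equation}\label{eq:cover}
\sum_t\gamma_t\le\sum_{(w,\sigma):\,1\le|\sigma|\le d+1}\ \max_tP_t^{\otimes\kappa}(\Pi_{w,\sigma}).
\end{equation}

\noindent\emph{Summing the maxima.}
Put $N=(d+1)(\kappa T)^{d+1}$ and $\delta=1/(NT)$. The sum in \eqref{eq:cover} has at most $N$ terms. There are also at most $N$ triples $(w,\sigma,i)$ with $|\sigma|\le d$. For each triple, apply Lemma~\ref{lem:max} to $A^i_{w,\sigma}$ and $\tau_\sigma$. With probability at least $1-1/T$, all these applications hold with the bound
\[
L=\lceil2\ln(NT)\rceil\bigl(1+e\ln(T+1)\bigr)\le C(d+1)\ln^2(\kappa T).
\]
Work on this event. Let $\mu(w,\sigma)=\max_tP_t^{\otimes\kappa}(\Pi_{w,\sigma})$ if this is at least $\delta$, and let $\mu(w,\sigma)=0$ otherwise. At any time $t$ with $P_t^{\otimes\kappa}(\Pi_{wi,\sigma r})\ge\delta$, both $P_t^{\otimes\kappa}(\Pi_{w,\sigma})$ and $P_t(A^i_{w,\sigma})$ are at least $\delta$, and
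\[
P_t^{\otimes\kappa}(\Pi_{wi,\sigma r})=P_t^{\otimes\kappa}(\Pi_{w,\sigma})\,P_t(\tau_\sigma=r\mid A^i_{w,\sigma}).
\]
It follows that $\sum_{i,r}\mu(wi,\sigma r)\le\kappa L\,\mu(w,\sigma)$. The empty pair has $\mu=1$, so the right side of \eqref{eq:cover} is at most
\[
N\delta+\sum_{j=1}^{d+1}(\kappa L)^j\le1+2(\kappa L)^{d+1}.
\]
Off the event we use $\sum_t\gamma_t\le T$. Hence $\E\sum_t\gamma_t\le4(\kappa L)^{d+1}$. Substituting in \eqref{eq:jensen} and using $4^{1/\kappa}\le2$ completes the proof.
\end{proof}

\section{Proof of Tightness}\label{app:tight}

It is convenient to specify the targets directly. Let $\cS_0$ be a countable family of nonempty subsets of a countable set $\Y_0$. A \emph{concept class} $\cC$ is a set of partial maps $c:\X\to\cS_0$. A concept is consistent with $(x,y)$ if $c(x)$ is defined and contains $y$. Regret and $\CL_k$ are defined as before, with concepts in place of subsets $F$.

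\begin{lemma}\label{lem:embed}
For every concept class there is a problem with $|\Y_0|+|\cS_0|+1$ labels that has the same $\Rd$, $\Rr$, $\CL_k$, Helly number and colorful Helly number.
\end{lemma}

\begin{proof}
Add to $\Y_0$ a tag $\langle S\rangle$ for each $S\in\cS_0$, and one more label $\bot$. Put $S^+=S\cup\{\langle S\rangle\}$ and $\cS(\Y)=\{S^+:S\in\cS_0\}$. Let $f_c(x)=\langle c(x)\rangle$ where $c$ is defined, and $f_c(x)=\bot$ elsewhere. Take $\cH=\Y_0^\X\cup\{f_c:c\in\cC\}$.

Suppose that $F(x_t)\in\cS(\Y)$ for all $t$. Since $F(x_1)$ contains a tag, $F$ contains some $f_c$. This forces $c(x_t)$ to be defined and $F(x_t)=c(x_t)^+$ for all $t$. Conversely, given $c$, let $F$ consist of $f_c$ and all $f\in\Y_0^\X$ with $f(x)\in c(x)$ on the domain of $c$. Then $F(x)=c(x)^+$ on that domain.

Let $\varphi:\Y\to\Y_0$ fix $\Y_0$ and send each $\langle S\rangle$ into $S$. Then $S\subseteq S^+$ and $\varphi(S^+)\subseteq S$. So a family of sets $S^+$ has a common point exactly when the sets $S$ do, which preserves both Helly numbers. Applying $\varphi$ to witnesses turns a learner or voting rule for $\cC$ into one for $\cH$. Applying $\varphi$ to predictions does the reverse. Neither conversion creates a rejection, so the regrets agree, and so do the dimensions by Lemma~\ref{lem:vote}.
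\end{proof}

For (a)--(c), take $\Y_0=[h]$, and let $\cS_0$ consist of $[h]$ and the sets $[h]\setminus\{j\}$. Both Helly numbers equal $h$, and the lemma gives $2h+2$ labels.

\subsection{Parts (a) and (b)}

Take an $h$-partite hypergraph in which every edge has one vertex in each part. Parallel edges are allowed. The instances are the edges. For a vertex $z$ in part $j$ and a set $A$ of edges containing $z$, define a concept by
\[
c_{z,A}(x)=[h]\setminus\{j\}\ \text{ for }x\in A,\qquad c_{z,A}(x)=[h]\ \text{ otherwise.}
\]
We say that predicting $j$ on a new edge \emph{assigns} it to its vertex in part $j$. The \emph{load} of a vertex is the number of edges assigned to it.

A learner that answers repeated instances with an earlier witness makes at most as many mistakes as the largest load. Conversely, the adversary can show $m$ distinct edges on $v$ vertices and always reveal a label other than the prediction. Some vertex $z$ is assigned a set $A$ of at least $m/v$ edges, and $c_{z,A}$ is consistent. Hence $\Rd(m)\ge\lceil m/v\rceil$.

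\begin{proof}[Proof of (a)]
Take one vertex in each part and infinitely many parallel edges. The lower bound $\lceil T/h\rceil$ is matched by cycling through the labels. Each concept rejects only one label, so $h-1$ concepts cannot cover the leaf $(1,\dots,h)$ of a tree of depth $h$.
\end{proof}

The \emph{greedy} learner assigns each edge to a vertex of least current load. Let $n_k$ count the edges whose assignment raised a load above $k$, and let $v_k$ count the vertices of final load at least $k$. For $k\ge1$,
\begin{equation}\label{eq:greedy}
n_{k-1}=n_k+v_k,\qquad\text{and these $n_k$ edges lie within these $v_k$ vertices.}
\end{equation}
If $J$ is the largest load, then $n_k\ge1$ for $k\le J-1$.

\begin{proof}[Proof of (b)]
For $\alpha=0$ take a single edge. Otherwise put $\beta=1/(1-\alpha)\in(1,h]$. We claim that there is $C\ge1$ such that, for every $N$, some hypergraph with $N$ vertices per part has $\lceil N^\beta\rceil$ edges and at most $Cv^\beta$ edges within any $v$ vertices.

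For $\beta=h$, take the complete $h$-partite hypergraph. For $\beta<h$, choose the edges independently and uniformly, and let $C=\max\{2e^2,1/(h-\beta)\}$. Fix $v\ge1$ vertices, and put $\rho=v/(hN)$ and $m=\lceil Cv^\beta\rceil$. An edge lies within these vertices with probability at most $\rho^h$, by the AM--GM inequality. Since $\lceil N^\beta\rceil\le2(v/\rho)^\beta$, at least $m$ edges do so with probability at most
\[
\bigl(e\lceil N^\beta\rceil\rho^h/m\bigr)^m\le(\rho^{h-\beta}/e)^{Cv}\le\rho^ve^{-Cv}.
\]
There are at most $(e/\rho)^v$ sets of $v$ vertices, and $\sum_{v\ge1}e^{(1-C)v}<1$. This proves the claim.

Take the disjoint union over $N$. As $\beta\ge1$, any $v$ vertices still contain at most $Cv^\beta$ edges. We have $\Rd(\lceil N^\beta\rceil)\ge N^{\beta-1}/h$, so $\Rd(T)=\Omega(T^\alpha)$ by monotonicity.

For the greedy learner, \eqref{eq:greedy} gives $n_{k-1}\ge n_k(1+cn_k^{-\alpha})$ for $1\le k\le J-1$, where $c=C^{-1/\beta}\le1$. Since $(1+z)^\alpha\ge1+\alpha z/2$ on $[0,1]$, we get $n_{k-1}^\alpha\ge n_k^\alpha+\alpha c/2$. Hence $(J-1)\alpha c/2\le n_0^\alpha\le T^\alpha$.
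\end{proof}

\subsection{Part (c)}

A \emph{gadget} of length $n$ assigns to each word $w\in[h]^n$ a \emph{winner} $j(w)\in[h]$ and a set $A(w)$ of positions at which $w$ has the letter $j(w)$. It has \emph{gains} $(r_1,\dots,r_h)$ if $|A(w)|\ge r_{j(w)}$ for every $w$.

A \emph{guesser} is shown words $v_1,v_2,\dots$ of length less than $n$, each a proper prefix of the next. After $v_s$ it guesses a letter for the \emph{queried position} $|v_s|+1$. A run is \emph{bad} if there are words $w^1,\dots,w^h\in[h]^n$ such that, at every step $s$, all of them begin with $v_s$ followed by the guess, and the queried position lies in $\bigcup_iA(w^i)$. The gadget has \emph{cost at most $b$} if some guesser has no bad run longer than $b$.

\begin{lemma}\label{lem:base}
For $j\in[h]$ and all large $n$, there is a gadget of length $n$ and cost at most $5h+\binom{5h}5$, with gains $r_j=\lfloor\frac12\log_3n\rfloor$ and $r_i=n/(2h)$ for $i\ne j$.
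\end{lemma}

\begin{proof}
Put $L=r_j$, and draw $n^2$ independent uniform $L$-subsets of $[n]$. A fixed set of size at least $n/2$ contains a given draw with probability at least $3^{-L}\ge n^{-1/2}$. So some such set contains no draw with probability at most $2^n\exp(-n^{3/2})$. Some two draws share five points with probability at most $n^4(L^2/n)^5$. Both bounds tend to $0$. Fix a family $\cB$ for which neither event occurs.

If $j$ fills at least half the positions of $w$, let $j$ win, and let $A(w)\in\cB$ lie within those positions. Otherwise some other letter fills at least $n/(2h)$ positions. Let it win, and let $A(w)$ consist of all its positions.

Call $B\in\cB$ \emph{suspect} if it contains at least five earlier queried positions, and the current word has the letter $j$ at all its positions in $B$. The guesser guesses a fixed $j'\ne j$ if the queried position lies in a suspect set, and guesses $j$ otherwise.

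In a bad run, each queried position carries the guessed letter. A guess $j$ is made at a position of some $A(w^i)\in\cB$ with $j(w^i)=j$. This set carries only the letter $j$ and is not suspect, so it contains at most four earlier queried positions. Hence $j$ is guessed at most $5h$ times. A suspect set contains five of the positions where $j$ was guessed, and is determined by them. So at most $\binom{5h}5$ sets are ever suspect. Each guess $j'$ puts the letter $j'$ in a suspect set, which is then never suspect again.
\end{proof}

\begin{lemma}\label{lem:compose}
Given gadgets of lengths $n,n'$, gains $(r_i),(r_i')$ and costs at most $b,b'$, there is a gadget of length $nn'$, gains $(r_ir_i')$ and cost at most $(b+1)(b'+1)$.
\end{lemma}

\begin{proof}
Call the two gadgets outer and inner. Cut $w$ into $n$ blocks of length $n'$. The inner winners of the blocks form a word $\bar w\in[h]^n$. Let $j(w)$ be the outer winner of $\bar w$. Let $A(w)$ be the union of the inner sets of the blocks indexed by the outer set of $\bar w$. These blocks all have inner winner $j(w)$, so this is a gadget and the gains multiply.

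At the first query in a block, show the outer guesser the winners of all earlier blocks, and copy its guess. At later queries in the same block, use a fresh inner guesser for that block.

In a bad run, the later queries in any one block form a bad inner run. So each block has at most $b'+1$ queries. Now consider a queried block other than the last. The words $w^i$ agree through the end of this block. Its first queried position lies in some $A(w^i)$. Therefore the block's index lies in the outer set of $\bar w^i$, and the guess equals the block's winner. Thus the first queries of these blocks form a bad outer run, and at most $b+1$ blocks are queried.
\end{proof}

\begin{proof}[Proof of (c)]
For each large $n$, compose $hk$ gadgets from Lemma~\ref{lem:base}, using each $j\in[h]$ exactly $k$ times. The result has length $T_n=n^{hk}$, and cost at most some $b$ that does not depend on $n$. Each of its gains is
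\[
\Bigl(\lfloor\tfrac12\log_3n\rfloor\,(n/(2h))^{h-1}\Bigr)^k=\Omega\bigl(T_n^{1-1/h}\log^kT_n\bigr).
\]
The instances are the pairs $(n,v)$ with $v$ a word of length less than $T_n$. For $w\in[h]^{T_n}$, the concept $c_{n,w}$ is defined only at the $(n,v)$ with $v$ a proper prefix of $w$. Its value there is $[h]\setminus\{j(w)\}$ if $|v|+1\in A(w)$, and $[h]$ otherwise. So it can reject only the letter that follows $v$ in $w$.

Let the adversary show the word of the predictions so far, and reveal a label other than the current prediction. If $w$ is the word of all $T_n$ predictions, then $c_{n,w}$ is consistent and rejects $|A(w)|$ of them. Since $T_{n+1}/T_n$ is bounded, monotonicity gives the lower bound for all large $T$.

It remains to bound $\CL_h$ by exhibiting a voting rule. On a repeated instance, vote for an earlier witness for it. If the word is a proper prefix of an earlier word, vote for a letter other than the one that follows it there. If the instances so far have the same $n$ and their words form a strictly increasing chain, follow the guesser. Vote arbitrarily in the remaining cases.

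Suppose that every vote on a sequence is rejected by one of $h$ consistent concepts. All instances then have the same $n$, and their words are prefixes of the $h$ words defining these concepts. Votes of the first two kinds are never rejected, so the words strictly increase. At every step but the last, the $h$ words therefore agree on the next letter. The vote is rejected, so it equals this letter and its position lies in one of the sets $A(w^i)$. These steps form a bad run. Hence the sequence has length at most $b+1$, and $\CL_h\le b+1$ by Lemma~\ref{lem:vote}.
\end{proof}

\subsection{Part (d)}

\begin{proof}[Proof of (d)]
Put $n=\lceil C\log r\rceil$ and $M=r(n+2)+1$. Choose the absolute constant $C$ so that, for all $r\ge2$,
\begin{equation}\label{eq:n}
1+\log_{3/2}(2M)<n/2.
\end{equation}
For a large integer $a$, put $m=a^r$, $N=m^2$ and $s=N/a$. Draw $m$ independent uniform matchings with $s$ edges each on $N$ vertices, and regard their union as a multigraph. For fixed $i$ and large $a$, one matching contains $i$ given edges with probability at most $p^i$, where $p=3s/N^2=3/(aN)$. As $a\to\infty$ with $r$ fixed, the following hold with probability tending to $1$.
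\begin{enumerate}
\item[(i)] In the union of any $n$ matchings, every component has at most $M$ vertices. Indeed, the expected number of trees with $M$ edges taken from at most $n$ matchings is $O(m^nN^{M+1}p^M)=O(1/a)$.
\item[(ii)] Any $v$ vertices, $1\le v\le M$, contain fewer than $2v$ edges. Indeed, the expected number of violating sets of size $v$ is $O(N^v(mp)^{2v})=O(a^{-2v})$.
\end{enumerate}
Fix such a system of matchings for every large $a$.

The instances are the matchings. Number the edges of each matching by $[s]$, and name the ends of each edge $0$ and $1$. A label $y\in\{0,1\}^s$ assigns the $i$-th edge to its end $y_i$. Let $\Y_0$ be the disjoint union of these cubes over $a$. Let $\cS_0$ consist of the cubes and their halves $\{y:y_i=0\}$ and $\{y:y_i=1\}$. Pairwise intersecting sets lie in one cube and prescribe each coordinate consistently. So the Helly number is $2$.

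For a vertex $z$ of system $a$ and a set $A$ of matchings that cover $z$, define $c_{z,A}$ only on the matchings of system $a$. On $x\in A$, it is the half-cube of labels that assign no edge of $x$ to $z$. On the other matchings it is the whole cube.

For the lower bound, show all $m$ matchings of one system. A prediction outside their cube is always wrong, so we may assume that the learner predicts inside it. Reveal the antipodal label. Some vertex $z$ is assigned an edge in a set $A$ of at least $ms/N=m^{1-1/r}$ matchings, and $c_{z,A}$ is consistent. Since $m=a^r$, monotonicity gives $\Rd(T)=\Omega(T^{1-1/r})$.

Now consider the horizon $n$. All instances of a play come from one system. The learner answers a repeated instance with an earlier witness, and assigns the edges of a new matching greedily. Its number of mistakes is at most the largest load $J$. Apply \eqref{eq:greedy} within the component of the presented edges where $J$ is attained. By (i) and (ii), $n_0\le2M$ and $n_k\le2v_k$, so $n_{k-1}\ge\frac32n_k$. Hence $J\le1+\log_{3/2}(2M)$. By \eqref{eq:n}, $\Rd(n)<n/2$, and the lower bound of Theorem~\ref{thm:main} gives $\CL_2<n$.
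\end{proof}

\section{Proof for Infinite Helly Number}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $K_m=\lceil m/f(m)\rceil+1$. Since $f(m)\le m$, we have $2\le K_m\le3m/f(m)$. For each $m$, take the hypergraph class with labels $[K_m]$, one vertex in each part, and $m$ parallel edges. Use disjoint instances for different $m$, leave each concept undefined outside its own instances, and apply Lemma~\ref{lem:embed} to the union.

A play stays within one $m$. Cycling through $[K_m]$ on new instances gives at most $\lceil\min\{T,m\}/K_m\rceil$ mistakes. This is at most $\lceil f(T)\rceil$: for $m\le T$ because $f$ is nondecreasing, and for $m\ge T$ because $f(m)/m$ is nonincreasing.

Against a randomized learner, take $m=T$ and show all $T$ edges. Reveal a label $y_t\in[K_T]$ of least probability, so that $\hat\pi_t(y_t)\le1/2$. For each $j\in[K_T]$, the concept that rejects $j$ exactly when $y_t\ne j$ is consistent. The learner's losses against these $K_T$ concepts sum to at least $\sum_t(1-\hat\pi_t(y_t))\ge T/2$. One of them is therefore at least $T/(2K_T)\ge f(T)/6$.

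Finally, given functions $g_D=o(T)$, choose $T_1<T_2<\cdots$ with $g_D(T_k)\le T_k/k^2$ for all $D\le k$. The function $f(T)=\sup_{k\ge1}\min\{T,T_k\}/k$ satisfies the hypotheses and is $o(T)$. But $f(T_k)\ge k\,g_D(T_k)$ for $k\ge D$, so $f$ is not $O(g_D)$ for any $D$.
\end{proof}

\end{document}
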